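# Optimal Removal Strategies for Monostable Invasions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $u_t=\Delta u+f(u)-\mu$ on $\mathbb R^d$, where $f$ is monostable with $f'(0)>0>f'(1)$, and the measure $\mu\ge0$ describes the removal of an invasive population at a limited total rate. If $f''<0$ and the initial density is radially nonincreasing, we determine the best placement of the control exactly. A single strategy, given by a free boundary problem, minimizes both the population and the occupied volume at all times. For the same $f$ and any compactly supported datum, the problem with a convex superlinear cost has an optimal control which, outside the convex hull of the initial support, is carried by the boundary of the occupied region. Without concavity, we find the critical $M$ for which a budget $M(1+t)^{d-1}$ can eradicate every compactly supported population. We also estimate the greatest delay that a budget with a smaller exponent can impose on a large, compactly supported population. For a constant budget in the plane, this delay is asymptotic to $\pi^2\sqrt{f'(0)}\,t/\ln^2t$ in the KPP case, and is comparable to a power of $t$ for pushed fronts.

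## 1. Introduction

Spatial models for the management of invasive species lead to optimal control problems for reaction-diffusion equations [2, 8, 9]. We consider one of the models proposed by Bressan, Chiri and Salehi [9], namely
$$u_t=\Delta u+f(u)-\mu,\qquad u(0,x)=u_0(x).\tag{1.1}$$
The unknown $u(t,x)\in[0,1]$ is the density of a pest at $x\in\mathbb R^d$. The control $\mu=\mu_t\otimes dt$ is a positive measure, recording where and when individuals are removed. Its mass $\mathcal E(t)\doteq\mu_t(\mathbb R^d)$ is the *effort* at time $t$. The first of the following two problems is the one posed in [9].

**(OP1)** *Given $u_0$, $T>0$, and $\kappa_1,\kappa_2\ge0$ not both zero, minimize*
$$\mathcal J\doteq\int_0^T\phi(\mathcal E(t))\,dt+\kappa_1\int_0^T\!\!\int u\,dx\,dt+\kappa_2\int u(T,x)\,dx.\tag{1.2}$$

**(BP)** *Given $u_0$ and a locally integrable budget $m\ge0$, minimize the population $\int u(t,x)\,dx$ at a time $t$, under the constraint $\mathcal E\le m$.*

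In [9], the parabolic problem is replaced by a simpler one. The authors compute the least effort $E(c)$ that sustains a planar traveling wave of speed $c$, and use it to assign a cost to the motion of a set. Their lower bounds, however, only compare traveling profiles with one another. Our aim is to work with (1.1) itself, without any small parameter, and to prove optimality among all controls.

Two assumptions on the source will be used. The first implies the second.

**(A1)** *$f\in C^2$, $f(0)=f(1)=0$, and $f''<0$ on $[0,1]$.*

**(A2)** *$f\in C^2$, $f(0)=f(1)=0$, $f>0$ on $]0,1[$, and $f'(0)>0>f'(1)$.*

On the cost we assume:

**(A3)** *$\phi:[0,\infty[\,\to[0,\infty]$ is convex and lower semicontinuous, vanishes exactly at $0$, and $\phi(s)/s\to\infty$ as $s\to\infty$.*

Let $\omega$ be the area of the unit sphere, with $\omega=2$ if $d=1$. Our first main result concerns the free boundary problem
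$$\begin{cases}U_t=\Delta U+f(U)&\text{for }|x|<R(t),\\ U=0,\quad \omega R(t)^{d-1}|\nabla U|=m(t)&\text{for }|x|=R(t),\end{cases}\tag{1.3}$$
where $U(0,\cdot)$ is the symmetric decreasing rearrangement of $u_0$. Under (A1) this has a unique radially nonincreasing weak solution. Moreover, no solution of (1.1) with $\mathcal E\le m$ has a smaller population, or occupies a smaller volume, at any time. For radially nonincreasing data this solves (BP) and the minimum time problem. It also reduces (OP1) to the choice of the scalar function $m$.

For any compactly supported datum, under (A1) and (A3), we show that (OP1) has an optimal solution with a similar structure. Outside the convex hull of the initial support, the control acts only on the boundary of the occupied region. This boundary is locally Lipschitz there, and stays within a fixed distance of a sphere.

Our second main result describes what a budget can achieve in the long run, under the weaker assumption (A2). Let $c^*>0$ be the speed of the uncontrolled invasion, and take $m(t)=M(1+t)^a$. If $a=d-1$, the threshold for eradicating all compactly supported populations is
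$$M^*\doteq\omega\max_{0\le c\le c^*}c^{d-1}E(c).\tag{1.4}$$
If $a<d-1$, a large, compactly supported population can only be delayed. Call $\mathcal R(t)$ the radius of the ball whose volume is the infimum in (BP). When $f(u)\le f'(0)u$, we prove
$$c^*t-\mathcal R(t)\ \sim\ \frac{\pi^2\sqrt{f'(0)}}{(d-1-a)^2}\,\frac{t}{\ln^2t}\qquad\text{as }t\to\infty.\tag{1.5}$$
For comparison, the uncontrolled front lags behind $c^*t$ only by a multiple of $\ln t$ [16]. The right hand side of (1.5) does not depend on $M$, and the case $a<-1$ is included. Hence an arbitrarily small total harvest produces an almost linear delay. For pushed fronts the delay is at most a sublinear power of $t$.

**Remark 1.1.** All results concern monostable sources, with effort equal to the amount removed. The bistable case and the controls of the form $\alpha u$, also considered in [9], are not treated.

Section 2 introduces admissible solutions and a time discretization. The optimality of (1.3) is proved in Section 3, and general data are studied in Section 4. Section 5 contains estimates on traveling profiles which are uniform as $c\to c^*$. These yield the threshold (1.4) in Section 6, and the delay laws in Section 7.

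Several of our tools are borrowed. Symmetrization and polarization for parabolic equations are classical [3, 12]; see [1] for a use of symmetrization in pest control. Schemes that alternate diffusion with a cut of the tails, and the ordering by tail masses, are used in [6, 14] for free boundary problems with linear growth. The use of reflections to prove roundness goes back to [18]. The weight in Section 5 is that of Benguria and Depassier [5], and we combine it with the coarea formula as in [21]. The behavior of $E$ near $c^*$ matches the known laws for fronts with a cutoff [13, 15, 19].

The moving set problem is developed further in [10, 11], and [7] analyzes the effort function for bistable sources. The survey [8] asks, for the bistable model, whether general controls can do better than traveling profiles. We are not aware of an earlier exact solution of (BP), or of earlier sharp long-time bounds valid for all controls.

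## 2. Admissible solutions

Throughout, $f$ satisfies (A2), $L\doteq\max|f'|$, and $u_0\in L^1(\mathbb R^d)$ takes values in $[0,1]$. We write $S_t$ for the heat semigroup, $\|\cdot\|$ for the $L^1$ norm, and $B_r$ for the open ball of radius $r$ centered at the origin.

**Definition 2.1.** A function $u\in C([0,T];L^1)$ with $0\le u\le1$ is an *admissible solution*, with control $\mu=\mu_t\otimes dt\ge0$, if $\mathcal E\in L^1(0,T)$ and (1.1) holds in the sense of distributions. Equivalently,
$$u(t)=S_tu_0+\int_0^tS_{t-s}\big(f(u(s))-\mu_s\big)\,ds.\tag{2.1}$$

From (2.1) it follows that
$$u(t)\le e^{Lt}S_tu_0,\qquad \int_0^tS_{t-s}\mu_s\,ds\le1+LT,\qquad \frac d{dt}\int u=\int f(u)-\mathcal E.\tag{2.2}$$

**Lemma 2.1.** *For a.e. $t$, the measure $\mu_t$ is carried by the essential support of $u(t)$.*

**Proof.** Let $B$ be a rational ball, and take a smooth $\psi\ge0$ with $\{\psi>0\}=B$. The function $t\mapsto\int\psi\,u(t)$ is absolutely continuous. Hence its derivative vanishes at a.e. time at which $u(t)=0$ on $B$. At such times the derivative equals $-\int\psi\,d\mu_t$. ∎

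Set $\tau=T/n$ and $t_k=k\tau$, with $L\tau\le1/2$. The map $\Phi(s)\doteq s+\tau f(s)$ is an increasing bijection of $[0,1]$. Since $t\mapsto f(u(t))$ is continuous in $L^1$, (2.1) gives
$$u(t_{k+1})=S_\tau\Phi(u(t_k))-a_k+\xi_k,\qquad a_k\doteq\int_{t_k}^{t_{k+1}}S_{t_{k+1}-s}\,\mu_s\,ds,\tag{2.3}$$
where $\sum_k\|\xi_k\|\to0$ as $n\to\infty$.

Conversely, fix $m\in L^1(0,T)$. For each $n$, consider functions satisfying
$$w_0=u_0,\qquad w_{k+1}=S_\tau\Phi(w_k)-b_k\ge0,\qquad b_k\ge0,\qquad\|b_k\|\le m_k\doteq\int_{t_k}^{t_{k+1}}m.\tag{2.4}$$

**Lemma 2.2.** *Along a subsequence, the piecewise constant interpolants of (2.4) converge in $L^1$, uniformly in time, to an admissible solution with effort at most $m$. Its control is the narrow limit of $\sum_k\delta_{t_{k+1}}\otimes b_k\,dx$.*

**Proof.** For $j<k$ one has
$$0\le w_k\le e^{LT}S_{t_k}u_0,\qquad \|w_k-S_{t_k-t_j}w_j\|\le\int_{t_j}^{t_k}(C+m).$$
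For fixed $h>0$, the functions $S_sw_j$ with $h\le s\le2h$ form a relatively compact subset of $L^1$. So do the functions $S_su_0$ with $s\le2h$. Letting $h\to0$, we see that the family of all $w_k$ is relatively compact. The second inequality then gives equicontinuity in time, and Ascoli's theorem applies.

The discrete Duhamel formula passes to the limit and yields (2.1), where $\mu$ is a weak-* limit of the removed measures. The time marginal of $\mu$ is at most $m\,dt$. Comparing the discrete mass balance with (2.2) shows that the total removed masses converge. Hence the convergence is narrow. ∎

**Proposition 2.1.** *Under (A2) and (A3), the set of optimal solutions of (OP1) is nonempty and compact in $C([0,T];L^1)$.*

**Proof.** Along a minimizing sequence the efforts are equi-integrable, so a subsequence of them converges weakly to some $m$. The argument of Lemma 2.2 produces an admissible limit with effort at most $m$. This limit is optimal because $\phi$ is nondecreasing, convex and lower semicontinuous. ∎

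## 3. The optimal strategy for a concave source

We denote by $w^*$ the symmetric decreasing rearrangement of $w$. The following is our weak formulation of (1.3).

**Definition 3.1.** An admissible solution $U$, with control $\nu$, is an *edge solution* with budget $m$ if:

- Each $U(t)$ is radially nonincreasing. We call $R(t)\in[0,\infty]$ the radius of its support.
- For a.e. $t$ with $R(t)>0$, the measure $\nu_t$ has mass $m(t)$ and is carried by $\{|x|=R(t)\}$.

**Theorem 3.1.** *Let (A1) hold and let $0\le m\in L^1(0,T)$. There is a unique edge solution $U$ with budget $m$ and datum $u_0^*$. If $u$ is any admissible solution with datum $u_0$ and effort $\mathcal E\le m$, then*
$$\int G(U(t,x))\,dx\le\int G(u(t,x))\,dx\qquad\text{for all }t\in[0,T],\tag{3.1}$$
*for every concave nondecreasing $G$ with $G(0)=0$. In particular,*
$$\int U(t)\le\int u(t),\qquad |B_{R(t)}|\le|\{u(t)>0\}|.$$

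**Proof. 1.** To construct $U$, use (2.4) with datum $u_0^*$ and $w_{k+1}=\mathbf 1_{B_{r_k}}S_\tau\Phi(w_k)$. The radius $r_k\in[0,\infty]$ is chosen so that the removed mass is $m_k$, with $r_k=0$ if the available mass is smaller. Lemma 2.2 gives a radially nonincreasing limit $U$, with control $\nu$.

Let $r<R(t)$. For $n$ large and $t_{k+1}$ close to $t$, the function $w_{k+1}$ has positive mass outside $B_r$. Hence $b_k=0$ on $B_r$ and $\|b_k\|=m_k$. Therefore $\nu$ vanishes on $\{|x|<R(t)\}$, and its effort equals $m$ as long as $R>0$. By Lemma 2.1, $U$ is an edge solution.

**2.** For integrable functions with values in $[0,1]$, define the tail mass and the defect
$$\Theta_w(r)\doteq\int_{|x|>r}w^*=\inf_{|A|\le|B_r|}\int_{\mathbb R^d\setminus A}w,\qquad \delta(v,w)\doteq\sup_{r\ge0}\big(\Theta_v(r)-\Theta_w(r)\big).$$
We have the elementary identities
$$\int\min\{w,s\}=\inf_r\big(s|B_r|+\Theta_w(r)\big),\qquad\Theta_w(r)=\sup_{0\le s\le1}\Big(\int\min\{w,s\}-s|B_r|\Big).$$
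They imply
$$\delta(v,w)=\sup_{0\le s\le1}\int\big(\min\{v,s\}-\min\{w,s\}\big).\tag{3.2}$$
A Lipschitz, concave, nondecreasing $G$ with $G(0)=0$ is a superposition of the functions $\min\{\cdot,s\}$, with positive weights of total mass $G'(0)$. Therefore
$$\int G(v)-\int G(w)\le G'(0)\,\delta(v,w).\tag{3.3}$$
By (A1), $\Phi$ is concave. Taking $G=\min\{\Phi,s\}$ and using (3.2), we obtain $\delta(\Phi(v),\Phi(w))\le(1+L\tau)\,\delta(v,w)$.

**3.** The Riesz inequality [20, Theorem 3.7] states that $\iint\varphi_1(x)\varphi_2(x-y)\varphi_3(y)\,dx\,dy$ does not decrease when the three nonnegative functions are rearranged. It yields
$$\Theta_{S_\tau w}(r)\ \ge\ \int w^*\,S_\tau\mathbf 1_{\{|x|>r\}},$$
with equality if $w=w^*$. The function $S_\tau\mathbf 1_{\{|x|>r\}}$ is radially nondecreasing, with values in $[0,1]$. It is thus an average of the functions $\mathbf 1_{\{|x|>r'\}}$, $r'\in[0,\infty]$. Together with step 2, this proves
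$$\delta\big(S_\tau\Phi(v),S_\tau\Phi(w)\big)\le(1+L\tau)\,\delta(v,w)\qquad\text{if }v=v^*.\tag{3.4}$$

**4.** Now let $U$ be any edge solution with datum $u_0^*$. Set $\delta_k=\delta(U(t_k),u(t_k))$, so that $\delta_0=0$, and fix $\eta>0$. The map $(t,r)\mapsto\Theta_{U(t)}(r)$ is uniformly continuous. Hence there is $\epsilon>0$ such that, for all small $\tau$,
$$\Theta_{U(t_{k+1})}(r)>\eta\quad\Longrightarrow\quad R(t)>r+\epsilon\ \text{ on }[t_k,t_{k+1}].$$
For such $r$, the edge solution removes the full mass $m_k$ during this step, all of it outside $B_{r+\epsilon}$. By Chebyshev's inequality, the heat flow carries at most a fraction $2d\tau/\epsilon^2$ of this mass into $B_r$. Applying (2.3) to $U$, with errors $\xi_k'$, and to $u$, we find
$$\begin{aligned}\Theta_{U(t_{k+1})}(r)&\le\Theta_{S_\tau\Phi(U(t_k))}(r)-(1-2d\tau/\epsilon^2)\,m_k+\|\xi_k'\|,\\ \Theta_{u(t_{k+1})}(r)&\ge\Theta_{S_\tau\Phi(u(t_k))}(r)-m_k-\|\xi_k\|.\end{aligned}$$
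By (3.4), it follows that
$$\delta_{k+1}\le\max\Big\{\eta,\ (1+L\tau)\delta_k+\frac{2d\tau}{\epsilon^2}m_k+\|\xi_k\|+\|\xi_k'\|\Big\}.$$
Thus $\max_k\delta_k\le e^{LT}(\eta+o(1))$ as $n\to\infty$. Since $\eta$ is arbitrary, $\delta(U(t),u(t))=0$ for all $t$.

Inequality (3.1) now follows from (3.3) and monotone approximation. Finally, two edge solutions can be compared in both directions. They have the same tail masses, and hence coincide. ∎

**Remark 3.1.** If $u_0=u_0^*$, then $U$ solves (BP) for all times at once. If eradication is possible, $U$ achieves it in minimum time. Under (A3), taking for $m$ the effort of a minimizer shows that (OP1) is solved by an edge solution. For general $u_0$, the theorem says that no population is faster to eradicate than its symmetric rearrangement.

## 4. Optimal solutions for general initial data

Without symmetry we do not obtain an explicit solution. We can still show that the control acts on the boundary of a moving set, except possibly inside the convex hull of the initial support.

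**Theorem 4.1.** *Let (A1) and (A3) hold. Let $u_0\ne0$ have compact support, with convex hull $K\subseteq\overline B_{r_0}$. Then (OP1) has an optimal solution with the following properties. Here $\Omega(t)$ is the essential support of $u(t)$, and $R(t)=\sup\{|x|;\ x\in\Omega(t)\}\in[0,\infty]$.*

*(i) For every $t$ one has $B_{R(t)-2r_0}\subseteq\Omega(t)\subseteq\overline B_{R(t)}$, and $\partial\Omega(t)\setminus K$ is locally a Lipschitz graph.*

*(ii) For a.e. $t$, the restriction of $\mu_t$ to $\mathbb R^d\setminus K$ is carried by $\partial\Omega(t)$. For a.e. $t$ with $R(t)>3r_0$, the entire measure $\mu_t$ is carried by $\partial\Omega(t)$.*

**Proof.** Fix an interior point $x_0$ of $K$. By Proposition 2.1, among all optimal solutions we can choose one, $u$, that minimizes
$$\mathcal I(u)\doteq\int_0^T\!\!\int u(t,x)\arctan|x-x_0|\,dx\,dt.$$
In steps 1–5 we fix a closed half space $\Pi\supseteq K$. We write $\sigma$ for the reflection across $\partial\Pi$, and a hat for reflected functions and measures. We extend $f$ to $[1,\infty[$ by its tangent line.

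**1.** Given a function $\zeta=\hat\zeta\ge0$, write $w\preceq_\zeta y$ if, on $\Pi$,
$$w\ge\hat w,\qquad\hat w\le\min\{y,\hat y\}+\zeta,\qquad w+\hat w\le y+\hat y+\zeta.$$
Let $F\in C^1$ be concave and nondecreasing, and set $y_1=\max\{y,\hat y\}$, $y_2=\min\{y,\hat y\}$. If $w\preceq_\zeta y$, then on $\Pi$
$$\begin{aligned}F(w)+F(\hat w)-F(y)-F(\hat y)&\le F'(y_1)(w+\hat w-y_1-y_2)+\big(F'(y_2)-F'(y_1)\big)(\hat w-y_2)\\&\le F'(0)\,\zeta.\end{aligned}\tag{4.1}$$
Hence $\Phi(w)\preceq_{(1+L\tau)\zeta}\Phi(y)$.

Next, for $x,z\in\Pi$, let $\Gamma_1\ge\Gamma_2$ be the values of the heat kernel at $x-z$ and at $x-\sigma z$. Then
$$S_\tau w(\sigma x)=\int_\Pi\big[\Gamma_2\,(w+\hat w)+(\Gamma_1-\Gamma_2)\,\hat w\big]\,dz.$$
The formula for $S_\tau w(x)$ is the same, with the last $\hat w$ replaced by $w$. Applying these formulas to $w$ and to $y$ shows that $w\preceq_\zeta y$ implies $S_\tau w\preceq_{S_\tau\zeta}S_\tau y$.

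**2.** We build a competitor that spends on each pair $\{x,\sigma x\}$ at most what $u$ does, but empties the point outside $\Pi$ first. With $a_k,\xi_k$ as in (2.3), set $\bar a_k=a_k+\hat a_k$ and $\bar\xi_k=|\xi_k|+|\hat\xi_k|$. Starting from $w_0=u_0$, let $Z_k=S_\tau\Phi(w_k)$ and define $w_{k+1}$ by
$$\hat w_{k+1}=(\hat Z_k-\bar a_k)_+,\qquad w_{k+1}+\hat w_{k+1}=(Z_k+\hat Z_k-\bar a_k)_+\qquad\text{on }\Pi.\tag{4.2}$$
By induction, $w_k\ge\hat w_k$ on $\Pi$. Moreover, (2.4) holds with $m=\mathcal E$. Lemma 2.2 gives an admissible limit $w$ with effort at most $\mathcal E$.

**3.** Let $y\in C([0,t''];L^1)$ be nonnegative with $y(0)=u_0$, and set $Y_k=S_\tau\Phi(y(t_k))$. Suppose that, for all large $n$ and all $t_{k+1}\le t''$,
$$\begin{aligned}\min\{y,\hat y\}(t_{k+1})&\ge\min\{Y_k,\hat Y_k\}-\bar a_k-\bar\xi_k,\\ (y+\hat y)(t_{k+1})&\ge Y_k+\hat Y_k-\bar a_k-\bar\xi_k.\end{aligned}\tag{4.3}$$
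Since $y\ge0$, step 1 and (4.2) give $w_k\preceq_{\zeta_k}y(t_k)$, where $\zeta_0=0$ and $\zeta_{k+1}=(1+L\tau)S_\tau\zeta_k+\bar\xi_k$. As $\max_k\|\zeta_k\|\to0$, we conclude that $w(t)\preceq_0y(t)$ for $t\le t''$.

**4.** By (2.3), we may take $y=u$. Hence $N(t)\doteq\int(u-w)(t)\ge0$, and $\mathcal J(w)\le\mathcal J(u)$. Since $u$ is optimal, equality holds. This forces $N(T)=0$. The two efforts also coincide, because $\phi$ is strictly increasing where it is finite.

Let $F(s)=f(s)+Ls$. By (2.2),
$$N'+LN=\int_\Pi\big[F(u)+F(\hat u)-F(w)-F(\hat w)\big],$$
and the integrand is nonnegative by (4.1). Since $N(0)=N(T)=0$, both $N$ and the integrand vanish. Thus $w+\hat w=u+\hat u$. By strict concavity, $w=\max\{u,\hat u\}$ and $\hat w=\min\{u,\hat u\}$ on $\Pi$.

Because $x_0$ is interior to $\Pi$, this gives $\mathcal I(w)<\mathcal I(u)$ unless $w=u$. We conclude that
$$w=u,\qquad\text{and}\qquad u\ge\hat u\ \text{ on }\Pi.\tag{4.4}$$

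**5.** Let $B$ be a ball disjoint from $\Pi$, and assume $u\ge\eta>0$ on $[t',t'']\times B$. We claim that $\mu$ vanishes on $[t',t'']\times\sigma B$.

Let $S^B$ be the Dirichlet heat semigroup of $B$, extended by zero. Set $g=0$ for $t\le t'$, and
$$g(t)=\theta\int_{t'}^te^{-2L(t-s)}S^B_{t-s}\hat\mu_s\,ds\qquad\text{for }t\in[t',t''].$$
By (2.2), we can choose $\theta\in\,]0,1]$ so that $g\le\eta$. Then $y\doteq u-g+\hat g$ is nonnegative, $y\ge\hat y$ on $\Pi$, and $y+\hat y=u+\hat u$.

We check (4.3). At time $t_k$, put $j=\Phi(u)-\Phi(u-g)\ge e^{-2L\tau}g$. Concavity and (4.4) give $\Phi(y)\le\Phi(u)-j+\hat j$, so that
$$Y_k\le S_\tau\Phi(u(t_k))-S_\tau(j-\hat j).$$
The last term is odd under $\sigma$. Together with (2.3), this proves the second inequality in (4.3).

Outside $\Pi$, the function $S_\tau(j-\hat j)$ is the Dirichlet heat flow of $j$ in a half space containing $B$. Hence, outside $\Pi$,
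$$S_\tau(j-\hat j)\ge e^{-2L\tau}S_\tau^Bg(t_k)\ge g(t_{k+1})-\hat a_k.$$
By (2.3) we get $y(t_{k+1})\ge Y_k-\bar a_k-\bar\xi_k$ there. Since $y=\min\{y,\hat y\}$ outside $\Pi$, the first inequality in (4.3) holds as well.

Step 3 and (4.4) now give $u\le u-g$ outside $\Pi$. Hence $g=0$, which proves the claim.

**6.** Write $x\prec z$ if $|x-\xi|<|z-\xi|$ for all $\xi\in K$. This relation is open. It implies that $K$ lies in the half space of points closer to $x$ than to $z$. By (4.4) and Fubini's theorem, for every $t$ one has $u(t,x)\ge u(t,z)$ for a.e. pair with $x\prec z$.

Assume that $x\prec z$ and $z\in\Omega(t_0)$. Near $x$, the function $u(t)$ is bounded below by its average over a small ball around $z$. This average is continuous in $t$. Hence $u$ has a positive lower bound near $(t_0,x)$, and $x$ is interior to $\Omega(t_0)$.

Near any point outside $K$, there is an open cone of directions $\mathbf n$ such that $y\prec y+s\mathbf n$ for all nearby $y$ and all $s>0$. The resulting cone condition shows that $\partial\Omega(t)\setminus K$ is locally a Lipschitz graph. Moreover, $|z|>|x|+2r_0$ implies $x\prec z$. This proves (i).

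If $x\prec z\in\Omega(t_0)$, then $z\notin K$, so there is a point $z'=z-s\mathbf n$ with $x\prec z'\prec z$. The function $u$ has a positive lower bound near $(t_0,z')$. Step 5, applied to the reflection exchanging $x$ and $z'$, shows that $\mu$ vanishes near $(t_0,x)$. This covers all interior points of $\Omega(t_0)$ outside $K$. If $R(t_0)>3r_0$, it also covers all points of $K$. By Lemma 2.1, (ii) follows. ∎

## 5. Traveling profiles and the effort function

From now on only (A2) is assumed. Set $\lambda\doteq\sqrt{f'(0)}$, and fix $C_0>0$ such that $|f(s)/s-\lambda^2|\le C_0s$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants. Speeds are counted as positive in the direction of the invasion, which is opposite to the convention in [9].

A function $U(ct-x_1)$ with $U'=P(U)$ and $U(+\infty)=1$ solves the uncontrolled equation when
$$P'(s)=c-\frac{f(s)}{P(s)},\qquad P(1)=0.\tag{5.1}$$
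We recall some classical facts [4, 17].

- For every $c$, (5.1) has a unique solution $P_c$ that is positive on $]0,1[$. It is nonincreasing with respect to $c$.
- There is $c^*\ge2\lambda$ such that $P_c(0)=0$ if and only if $c\ge c^*$. Moreover, $P_{c^*}(s)\asymp s(1-s)$.
- In the *KPP case* $f(s)\le\lambda^2s$, one has $c^*=2\lambda$.

When $c^*>2\lambda$, the front is called *pushed*.

The *effort function* is $E(c)\doteq P_c(0)$. For $c<c^*$ the profile reaches zero with slope $E(c)$, and is sustained by a point mass of this size. One has $E(0)=(2\int_0^1f)^{1/2}$. Also $E(c)\le c^*-c$, because $(P_c-P_{c^*})'\ge c-c^*$.

For $c<c^*$, writing $P=P_c$, define
$$h(s)=\exp\Big(-\int_0^s\frac f{P^2}\Big),\qquad H(c)=\int_0^1h,\qquad G_c(s)=\frac1{H(c)}\int_0^sh.$$
The function $G=G_c$ is increasing and concave, with $G'(0)=1/H\ge1$. Set
$$\psi\doteq2\sqrt{-G''G'f}=\frac{2G'f}{P}.$$
By (5.1), $(G'P)'=cG'-\psi$. Therefore
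$$\int_s^1\psi=G'(s)P(s)+c\,(1-G(s)),\qquad\int_0^1\psi=c+\frac EH.\tag{5.2}$$

**Lemma 5.1.** *The function $E$ is convex and strictly decreasing on $]-\infty,c^*]$, and $-H(c)$ is a subgradient at every $c<c^*$. Moreover, $s\le G_c(s)\le G_{c'}(s)$ whenever $c\le c'<c^*$.*

**Proof.** For any $c,c'<c^*$, integrating $(hP_{c'})'$ gives
$$E(c')+c'H(c)=\int_0^1\Big(-h'P_{c'}+\frac{hf}{P_{c'}}\Big)\ge\int_0^12\sqrt{-h'hf}=E(c)+cH(c).$$
This proves the first statement. If $c\le c'$, the ratio $G_{c'}'/G_c'$ is nonincreasing. Since both derivatives have integral one, $G_c\le G_{c'}$. The bound $G_c(s)\ge s$ follows from concavity. ∎

The next estimate will control the distance between different level sets of a solution. Its constant grows only logarithmically as $E\to0$. We write $\Lambda=\Lambda(c)\doteq1+|\ln E(c)|$.

**Lemma 5.2.** *Uniformly for $0\le c<c^*$ and $0<s<1$, one has*
$$P(s)\asymp(E+s)(1-s),\qquad E\le CH,\qquad G(s)\int_s^1\psi\le C\Lambda\,G'(s)f(s).\tag{5.3}$$

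**Proof. 1.** The first relation follows from $P_{c^*}\le P\le P_0$, together with the inequalities $P\le E+c^*s$ and $P^2\ge E^2-Ls^2$ given by (5.1). It implies $h\ge1/C$ for $s\le\min\{E,1/2\}$, and hence $E\le CH$.

It follows that $G\le Cs/(E+s)$, so $GP\le Cf$. In view of (5.2), it remains to prove
$$G(1-G)\le C\Lambda\,G'f.\tag{5.4}$$
Let $s_0=\min\{1/2,\ \lambda^2/(20C_0)\}$. For $s\ge s_0$, (5.4) follows from $1-G\le(1-s)G'$. For $s\le\min\{E,s_0\}$, it follows from $G\le CsG'$. We are left with the range $E<s<s_0$.

**2.** Set $\chi(s)=sG'(s)$. We claim that, for some $\bar s\in[0,s_0]$,
$$(\ln\chi)'\ge-C\ \text{ on }]0,\bar s[,\qquad(\ln\chi)'\le C\ \text{ on }]\bar s,s_0[.\tag{5.5}$$
With $z=P/s$ and $y=z^2-\lambda^2$, a computation gives
$$(\ln\chi)'=\frac1s\Big(1-\frac{f/s}{\lambda^2+y}\Big),\qquad\frac s2\,y'=(c-2\lambda)z-(z-\lambda)^2+\Big(\lambda^2-\frac fs\Big).$$
Note that $y(0+)=+\infty$.

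If $c\le2\lambda$, the function $y-2C_0s$ is nonincreasing. Then (5.5) holds, taking $\bar s$ to be its first zero in $]0,s_0[$, or $\bar s=s_0$ if there is none.

If $c>2\lambda$, then $y>-4C_0s$ on $]0,s_0[$. Indeed, at a first point of equality we would have
$$y'\ge-\frac{2y^2}{\lambda^2s}-2C_0>-4C_0,$$
which is impossible. In this case (5.5) holds with $\bar s=s_0$.

**3.** If $E<s\le\bar s$, (5.5) gives
$$G(s)=G(E)+\int_E^s\chi(r)\,\frac{dr}r\le C\Lambda\,\chi(s).$$
If $\max\{E,\bar s\}\le s<s_0$, it gives
$$1-G(s)\le\int_s^{s_0}\chi(r)\,\frac{dr}r+G'(s_0)\le C\Lambda\,\chi(s).$$
Since $\chi\le CG'f$ on $]0,s_0[$, this proves (5.4). ∎

Let $D(p)\doteq c^*-E^{-1}(p)$ be the reduction in speed produced by an effort $p$ per unit area. By Lemma 5.1, $D$ is increasing and concave on $[0,\infty[$, with $D(0)=0$.

**Proposition 5.1.** *As $p\to0$, the following holds.*

*(i) In the KPP case, $D(p)\sim\pi^2\lambda/\ln^2p$.*

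*(ii) In the pushed case, $D(p)\asymp p^{1-\beta}$. Here $\beta=\lambda_-/\lambda_+$, and $\lambda_-<\lambda_+$ are the roots of $X^2-c^*X+\lambda^2=0$.*

**Proof. 1.** In case (i), let $c\uparrow2\lambda$ and put $\theta=(\lambda^2-c^2/4)^{1/2}$. Let $U$ be the profile with $U(0)=0$. The function $w(x)=e^{-cx/2}U(x)$ is positive for $x>0$ and satisfies
$$w(0)=0,\qquad w'(0)=E,\qquad-\theta^2w\le w''\le(-\theta^2+C_0U)\,w.$$
The lower inequality gives $w\ge(E/\theta)\sin\theta x$ on $[0,\pi/\theta]$. Using $U\le1$ at $x=\pi/\theta-1$, we get $|\ln E|\ge(1+o(1))\,\pi\lambda/\theta$.

Next, let $U(x_1)=\theta^3$. By Sturm's comparison theorem, $x_1\le\pi(\theta^2-C_0\theta^3)^{-1/2}$. Since $w$ is concave on $[0,x_1]$, we have $\theta^3\le Ex_1e^{cx_1/2}$. Hence $|\ln E|\sim\pi\lambda/\theta$. As $\theta^2\sim\lambda(c^*-c)$, (i) follows.

**2.** In case (ii), take $c$ close to $c^*$. In this step, $\lambda_\pm$ and $\beta_c=\lambda_-/\lambda_+$ are computed with $c$ in place of $c^*$. The function $q=P-\lambda_+s$ satisfies $q(0)=E$ and $Pq'=\lambda_-q+\lambda^2s-f$. By (5.3), for some constant $C'$,
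$$|q'-\lambda_-q/P|\le C's\qquad\text{for }s\le1/2.$$
On a fixed small interval $[0,s_1]$ we have $q>-2C's^2$. Indeed, at a first contact $P\ge\lambda_-s$, so $q'\ge-3C's$, which is impossible.

Where $q>0$ we have $q'\le\beta_cq/s+C's$, while $q(E)\le CE$. Therefore $|q|\le C(E^{1-\beta_c}s^{\beta_c}+s^2)$ on $[E,s_1]$. On this interval,
$$\Big|\frac f{P^2}-\frac{\beta_c}s\Big|\le C\Big(1+\frac{|q|}{s^2}\Big),$$
and the right hand side has a uniformly bounded integral. Hence $h\asymp(E/s)^{\beta_c}$ on $[E,s_1]$, and $H\asymp E^{\beta_c}$.

By Lemma 5.1, $D'(p)\asymp p^{-\beta_c}$ for a.e. small $p=E(c)$. Since $\beta_c$ stays away from $1$, the difference $c^*-c$ is bounded by a positive power of $p$. Hence $p^{-\beta_c}\asymp p^{-\beta}$, and (ii) follows by integration. ∎

## 6. The critical budget for eradication

For a ball, the moving set model of [9] predicts the relation $\omega R^{d-1}E(\dot R)=m$. The two propositions below compare (1.1) with this relation, from above and from below.

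Given $c<c^*$ and $0<\eta\le1$, let
$$\ell_c\doteq\int_0^1\frac{ds}{P_c(s)+\eta E(c)}.$$
Define the continuous profile $W_c$ by $W_c=0$ on $]-\infty,0]$, $W_c'=P_c(W_c)+\eta E(c)$ on $]0,\ell_c[$, and $W_c=1$ on $[\ell_c,\infty[$. By (5.3),
$$\ell_c\le C\big(\Lambda(c)+|\ln\eta|\big)\qquad\text{for }0\le c<c^*.\tag{6.1}$$
Comparing the inverse functions, we also obtain
$$W_{c'}(y)\le W_c(y)\le W_{c'}(y+\ell_{c'}-\ell_c)\qquad\text{for }c\le c'.\tag{6.2}$$

**Proposition 6.1.** *Let $R(t)=R_1+c(t-t_1)$, and assume $0\le u(t_1,x)\le W_c(R_1-|x|)$. As long as $R(t)>0$, one can continue $u$ as an admissible solution with*
$$u(t,x)\le W_c(R(t)-|x|),\qquad\mathcal E(t)\le(1+\eta)\,\omega R(t)^{d-1}E(c).$$

**Proof.** Solve the uncontrolled equation in $\{|x|<R(t)\}$ with zero boundary values, and extend the solution by zero. The result is admissible, and its control is the measure with density $|\nabla u|$ on the sphere $|x|=R(t)$.

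On $]0,\ell_c[$ we have $cW_c'-W_c''-f(W_c)=\eta Ef/P_c\ge0$, and the corner at $\ell_c$ is concave. Hence $W_c(R(t)-x\cdot\mathbf n)$ is a supersolution in the ball, for every unit vector $\mathbf n$. This gives the bound on $u$. In turn, that bound implies $|\nabla u|\le(1+\eta)E(c)$ on the sphere. ∎

For an admissible solution $u$, define the radius $\rho_c(t)$ by
$$|B_{\rho_c(t)}|=\int G_c(u(t,x))\,dx.$$
By Lemma 5.1, $\rho_c$ is nondecreasing in $c$, and $|B_{\rho_c}|\ge\int u$.

**Proposition 6.2.** *There is a constant $C_1$, depending only on $f$ and $d$, with the following property. Let $0\le c<c^*$, let $u$ be any admissible solution, and let $r>0$ be a Lipschitz function on $[t_1,t_2]$ such that*
$$\mathcal E\le\omega r^{d-1}E(c),\qquad\dot r\le c-\frac{C_1\Lambda(c)}r.\tag{6.3}$$
*If $\rho_c(t_1)>r(t_1)$, then $\rho_c>r$ on $[t_1,t_2]$.*

**Proof. 1.** Put $v=S_\epsilon u$. This function is smooth in $x$ and bounded away from $1$. Let $G\in C^2$ be concave and nondecreasing with $G(0)=0$, and let $k=k(t)>0$ be smooth. Since $0\le G'\le G'(0)$, an integration by parts gives
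$$\frac d{dt}\int G(kv)\ge\int\Big[G'(kv)\big(\dot kv+kf(v)\big)-k^2G''(kv)|\nabla v|^2\Big]-kG'(0)\,\mathcal E-o(1).\tag{6.4}$$
The last term is bounded by $C\|S_\epsilon f(u)-f(v)\|$. It tends to zero as $\epsilon\to0$, uniformly in time.

**2.** Take $k=1$ and $G=G_c$. At a fixed time, set
$$Q=\int\big[G'(v)f(v)-G''(v)|\nabla v|^2\big],\qquad V=\int G(v)=|B_\rho|,\qquad V_s=|\{v>s\}|.$$
By the coarea formula and the isoperimetric inequality,
$$Q\ge\int\psi(v)|\nabla v|=\int_0^1\psi(s)\,\mathrm{Per}\{v>s\}\,ds\ge\omega\rho^{d-1}\int_0^1\psi(s)\min\Big\{1,\frac{V_s}V\Big\}\,ds.$$
On the other hand, $V-V_s\le\int_{\{v\le s\}}G(v)$. Hence, by (5.3),
$$\int_0^1\psi(s)\,(V-V_s)_+\,ds\le\int G(v)\Big(\int_v^1\psi\Big)dx\le C\Lambda\,Q.$$
Using (5.2) and $V=\omega\rho^d/d$, we obtain
$$\Big(1+\frac{Cd\Lambda}\rho\Big)Q\ge\omega\rho^{d-1}\Big(c+\frac EH\Big).$$
Since $c+E/H$ is uniformly bounded, this implies $Q\ge\omega\rho^{d-1}(c+E/H-C_1\Lambda/\rho)$.

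**3.** Insert this bound in (6.4) and let $\epsilon\to0$. Where $\rho_c>0$ we find, in the sense of measures,
$$\frac d{dt}|B_{\rho_c}|\ge\omega\rho_c^{d-1}\Big(c-\frac{C_1\Lambda}{\rho_c}\Big)+\frac{\omega\rho_c^{d-1}E-\mathcal E}H.$$
By (6.3), the continuous function $\rho_c-r$ is nondecreasing as long as it is positive. ∎

**Theorem 6.1.** *Let (A2) hold, let $m(t)=M(1+t)^{d-1}$, and let $M^*$ be as in (1.4).*

*(i) If $M>M^*$, every compactly supported $u_0$ can be steered to zero in finite time with $\mathcal E\le m$.*

*(ii) If $M<M^*$ and $\int u_0$ is large enough, every admissible solution with $\mathcal E\le m$ satisfies $\liminf_{t\to\infty}t^{-d}\int u(t)>0$.*

**Proof. 1.** Let $M>M^*$, and choose $\eta$ with $M>(1+\eta)M^*$. For $y>0$, define $c(y)<c^*$ by
$$(1+\eta)\,\omega y^{d-1}E(c(y))=M.$$
This function is continuous and nondecreasing. It satisfies $c(y)<y$, and $-\infty\le c(0+)<0$. Hence, for some $\delta>0$, we have $c(y)\le y-2\delta$ for all $y>0$.

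By (6.1), $\ell_{c(y)}=O(\ln y)$ as $y\to\infty$ (for $d=1$ it is constant). We can thus choose $y_0$ such that $u_0\le W_{c(y_0)}(y_0-|x|)$. Set $R(0)=y_0$ and $y_j=(y_0-j\delta)_+$.

When $R(t)/(1+t)=y_j>0$, apply Proposition 6.1 with speed $c(y_j)$. The ratio $R/(1+t)$ decreases, so $\mathcal E\le m$, and it reaches $y_{j+1}$ in finite time. By (6.2) we can then switch to the lower speed $c(y_{j+1})$ without changing $R$. After finitely many steps, $R=0$.

**2.** Let $M<M^*$. Choose $0<c'<c<c^*$ with $M\le\omega(c')^{d-1}E(c)$. If $r_1$ is large, the function $r(t)=r_1+c't$ satisfies (6.3). Whenever $\int u_0>|B_{r_1}|$, Proposition 6.2 gives $\rho_c(t)>c't$ for all $t$. Since $G_c(s)\le s/H$, (ii) follows. ∎

## 7. The maximum delay of an invasion

We now consider the budgets
$$m(t)=M(1+t)^a,\qquad M>0,\qquad b\doteq d-1-a>0.$$
Define $\mathcal R(t)$ by
$$|B_{\mathcal R(t)}|=\inf\Big\{\int u(t,x)\,dx\,;\ u\text{ admissible},\ u(0)=u_0,\ \mathcal E\le m\Big\}.$$
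If the budget is spread over a sphere of radius $c^*t$, the effort per unit area is asymptotic to $p(t)$, and the predicted delay is $I(t)$, where
$$p(t)\doteq\frac{M\,t^{-b}}{\omega\,(c^*)^{d-1}},\qquad I(t)\doteq\int_1^tD(p(s))\,ds.$$

**Theorem 7.1.** *Let (A2) hold. There is a constant $A_0$, depending on $f,d,M,a$, with the following property. If $u_0$ has compact support and $\int u_0\ge A_0$, then for every $\eta>0$ there is $C$ such that*
$$\big|c^*t-\mathcal R(t)-I(t)\big|\le\eta\,I(t)+C\ln^2t\qquad\text{for all }t\ge2.\tag{7.1}$$
*In particular, as $t\to\infty$:*

*(i) In the KPP case, $\ c^*t-\mathcal R(t)\sim\dfrac{\pi^2\lambda}{b^2}\,\dfrac t{\ln^2t}$.*

*(ii) In the pushed case, $c^*t-\mathcal R(t)\asymp t^{1-b(1-\beta)}$ if $b(1-\beta)<1$. Otherwise $c^*t-\mathcal R(t)=O(\ln^2t)$.*

**Proof.** Statements (i) and (ii) follow from (7.1) and Proposition 5.1. To prove (7.1), fix $\eta\in\,]0,1/3[$.

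**1.** We first construct a strategy. For a large integer $N$ and $n\ge0$, define increasing speeds $c_n\ge0$ by $E(c_n)=(1-2\eta)\,p(n+N)$. Let $u_0$ be supported in $B_{r_0}$, and set
$$R(t)=r_0+\ell_{c_n}+\int_0^tc_{\lfloor s\rfloor}\,ds\qquad\text{for }t\in[n,n+1[.$$
By (6.2), Proposition 6.1 can be applied on these intervals one after the other. The resulting solution is supported in $\overline B_{R(t)}$, and
$$\frac{\mathcal E(t)}{m(t)}\le(1-\eta)\Big(\frac{R(t)}{c^*(1+t)}\Big)^{d-1}\Big(\frac{1+t}{n+N}\Big)^b.$$
By (6.1), $R(t)\le c^*t+C\ln(n+N)$, with $C$ independent of $N$.

If $1+t\ge\sqrt{n+N}$, the first ratio is at most $1+o(1)$ as $N\to\infty$, and the second is at most $1$. Otherwise the product is at most $C(n+N)^{-b/2}\ln^{d-1}(n+N)$. Hence $\mathcal E\le m$ once $N$ is large. By the concavity of $D$, we conclude that
$$\mathcal R(t)\le R(t)\le c^*t-(1-2\eta)\,I(t)+C\ln t.\tag{7.2}$$

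**2.** In the remaining steps $u$ is any admissible solution with $\mathcal E\le m$, and no constant depends on $u$.

Recall that $m(t)=o(t^{d-1})$. Given $c^*/4\le c'<c<c^*$, there is therefore a time $t(c,c')>0$ after which (6.3) holds for every function $r\ge c^*t/4$ with slope $c'$. Put $t_1=t(c^*/2,c^*/4)$, and fix
$$A_0>|B_{c^*t_1/4}|+\int_0^{t_1}m.$$
By the mass balance and Proposition 6.2, $\rho_{c^*/2}(t)>c^*t/4$ for all $t\ge t_1$.

Choose $\theta\in\,]1/2,1[$ with $(1+\eta)\theta^{d-1}>1$, and then $\theta c^*<c'<c<c^*$. Since $\rho_c\ge\rho_{c^*/2}$, we can apply Proposition 6.2 again, starting from the time $\max\{t_1,t(c,c')\}$. This gives
$$\rho_c(t)>\theta c^*t\qquad\text{for all large }t.\tag{7.3}$$

**3.** Now define $c_n$ by $E(c_n)=(1+\eta)\,p(n)$. Fix $C_2$ such that $C_1\Lambda(c_n)\le C_2\,\theta c^*\ln n$ for large $n$. For a large integer $N$, define
$$r(N)=\theta c^*N,\qquad\dot r=c_n-C_2\frac{\ln n}n\quad\text{on }[n,n+1],\ n\ge N.$$
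Then $r(t)\ge\theta c^*t$. By the choice of $\theta$, (6.3) holds on $[n,n+1]$ with $c=c_n$. By (7.3), $\rho_{c_N}(N)>r(N)$. Since $\rho_{c_{n+1}}\ge\rho_{c_n}$, induction on $n$ gives
$$\rho_{c_n}(t)>r(t)\ge c^*t-(1+\eta)\,I(t)-C\ln^2t\qquad\text{for }t\in[n,n+1].\tag{7.4}$$
The last inequality uses the concavity of $D$ again.

**4.** It remains to pass from $\int G_{c_n}(u)$ to $\int u$. Fix $\gamma>0$ such that $f(s)\ge\gamma s(1-s)$. Given a large $t$, put
$$t_0=t-\frac{b+2}\gamma\ln t,\qquad n=\lfloor t_0\rfloor,\qquad k_0=\frac1{H(c_n)},\qquad k(t')=1+(k_0-1)e^{-\gamma(t'-t_0)}.$$
By (5.3), $1\le k_0\le Ct^b$, so $k(t)\le1+1/t$. Moreover, $G_{c_n}(s)\le\min\{1,k_0s\}$, and
$$\dot k\,s+kf(s)\ge0\qquad\text{whenever }0\le s\le1/k.$$
Apply (6.4) to smooth concave approximations of $\min\{1,s\}$ that are constant for $s\ge1$ and have slope at most $1$. The integral on the right hand side is then nonnegative. In the limit we obtain
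$$k(t)\int u(t)\ \ge\ \int\min\{1,k_0u(t_0)\}-\int_{t_0}^tk\,m\ \ge\ |B_{r(t_0)}|-Ct^{d-1}.$$
Since $r(t_0)\asymp t$, this yields $\mathcal R(t)\ge r(t_0)-C\ge r(t)-C\ln t$. Together with (7.2) and (7.4), and since $\eta$ is arbitrary, this proves (7.1). ∎

**Remark 7.1.** Under (A1) the source is of KPP type. If in addition $u_0=u_0^*$, Theorem 3.1 shows that the edge solution attains $\mathcal R(t)$ at every time. For the data covered by Theorem 7.1, formula (1.5) then describes the growth of the total mass in the free boundary problem (1.3).

**Remark 7.2.** Consider $f(u)=u(1-u)(1+\kappa u)$ in the plane, with a constant budget and a large, compactly supported initial population. For $0\le\kappa\le1$ this is a KPP source, and the maximum delay is asymptotic to $\pi^2t/\ln^2t$. For $\kappa>2$ one has $c^*=\sqrt{\kappa/2}+\sqrt{2/\kappa}$ [17]. Hence $\beta=2/\kappa$, and the maximum delay is comparable to $t^{2/\kappa}$.
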